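# Which Regularizers Keep the Mirror? Time-Dependent Mirror Flows Without Commutation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a reparameterized model often follows a mirror flow, which determines its implicit bias. Jacobs, Zhou and Burkholz (2025) showed that this structure survives an explicit regularizer that commutes with the reparameterization. Their condition is only sufficient, and it excludes weight decay at depth three or more. We replace it by a necessary and sufficient condition on the regularizer. Whenever the predictor obeys any closed dynamics, it obeys a time-dependent mirror flow with an explicit residual penalty. One matrix, computed from Lie brackets, decides whether the residual vanishes, acts as a learning rate, or rules out every implicit regularizer. For deep diagonal networks with weight decay, we obtain the implicit bias under every schedule and a sharp convergence criterion for non-increasing schedules. We also prove that, from a uniform initialization, no schedule beats the sparse recovery threshold of $L_1$ minimization, although the interpolant of minimal weight norm does.

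## 1. Introduction

The solution that an overparameterized model learns depends both on its parameterization and on its explicit regularization. Let $x=g(w)\in\mathbb R^n$ be a predictor with weights $w$ on a manifold $M$. Given a loss $f$ and a regularizer $h$, consider
$$\min_{w\in M} f(g(w))+\alpha h(w).$$
We allow the strength $\alpha_t\ge0$ and the loss $f_t$ to vary in time, and study the gradient flow
$$dw_t=-\big(\nabla_w f_t(g(w_t))+\alpha_t\nabla h(w_t)\big)dt,\qquad x_t=g(w_t),\qquad a_t=-\int_0^t\alpha_s\,ds. \tag{1}$$

Without regularization, $x_t$ follows a mirror flow if the fields $\nabla g_i$ commute (Li et al., 2022). The main theorem of Jacobs et al. (2025, Theorem 3.6) adds regularization. It assumes that the joint map $(g,h)$ has rank $n+1$, commutes, and satisfies a condition on the domains of its flows. It then provides Legendre functions $R_a$, independent of the loss, with
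$$d\nabla R_{a_t}(x_t)=-\nabla f_t(x_t)\,dt. \tag{2}$$
The same paper shows that weight decay does not commute with a product of $L\ge3$ factors, and points out that commutation is only known to be sufficient (their Appendix D).

We keep the hypothesis on $g$ and determine exactly which regularizers preserve a mirror flow. Decompose the Lie brackets orthogonally as
$$[\nabla g_i,\nabla h]=\sum_j K_{ji}\nabla g_j+N_i.$$
The predictor has closed dynamics if and only if no further training can make the directions $N_i$ visible in $x$. The dynamics is then a mirror flow, and the matrix $K$ separates three regimes:

- **Stored regularization.** If $K=0$, the Legendre function absorbs the whole regularizer. This is exactly when Eq. (2) holds.
- **Gain.** If $K$ is a multiple of the identity, the regularizer also rescales the learning rate. For $n\ge2$, this is exactly when the closed dynamics has an implicit regularizer.
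- **Residual regularization.** Otherwise an explicit penalty remains, and no data-independent function describes which interpolant is selected.

**Contributions:**

- We prove a necessary and sufficient condition for a time-dependent mirror flow (Theorem 3.6). It contains the theorem of Jacobs et al. and requires neither commutation with $h$ nor joint regularity.
- We characterize the three regimes (Theorem 3.9). For commuting polynomial reparameterizations, we show that an implicit regularizer under weight decay forces homogeneity (Theorem 3.10).
- We derive the implicit bias of weight decay for diagonal networks of depth $L\ge3$, with a convergence rate and a sharp condition on the schedule (Corollary 4.1, Theorem 4.2).
- We prove that these networks need $2k\log(n/k)$ Gaussian samples to recover a $k$-sparse sign vector under every schedule. At depth three, half as many suffice for the interpolant of minimal weight norm (Theorem 4.3).

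## 2. Related Work

**Regularization.** Weight decay on a product of $L$ factors induces an $L_{2/L}$ penalty, which motivates its use for sparse learning (Hoff, 2017; Kolb et al., 2025). Minimizers of such penalties can need fewer samples than $L_1$ minimizers (Chartrand and Staneva, 2008). Li and Arora (2020) exchange weight decay for a learning rate schedule in scale-invariant networks by rescaling the weights. The same rescaling gives a direct route to our Corollary 4.1. Marcotte et al. (2025a) relate conservation laws with and without weight decay.

**Implicit Bias.** Mirror flows select the interpolant that minimizes their potential (Gunasekar et al., 2018). We build on the potentials constructed by Li et al. (2022). Time-dependent potentials induced by regularization appear in Jacobs and Burkholz (2025) and in our closest predecessor, Jacobs et al. (2025). Jacobs et al. (2026) derive balance equations for deep diagonal networks with weight decay, and a mirror flow once the decay is off. Azulay et al. (2021) and Vega et al. (2026) study state-dependent time warps of unregularized flows. Closed predictor dynamics are studied by Marcotte et al. (2025b) and Tao (2026) as a property of the parameterization. We study them as a property of the regularizer, using the notion of indistinguishable states from control theory (Hermann and Krener, 1977).

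**Applications to Sparse Recovery.** Without regularization, small initialization gives an $L_1$ bias in diagonal networks of every depth $L\ge2$ (Arora et al., 2019; Woodworth et al., 2020; Chou et al., 2023). The threshold $2k\log(n/k)$ for $L_1$ minimization is due to Donoho and Tanner (2009). Celentano and Montanari (2022) prove barriers for general convex penalties. We show that a barrier of this kind also binds gradient flow on a nonconvex penalized objective.

## 3. Theory: Mirror Flows for Non-Commuting Regularizers

We first recall the unregularized framework and state the main result. We then interpret it and characterize the admissible regularizers. Full proofs are in Appendix A.

### 3.1. Preliminaries

Let $M\subset\mathbb R^D$ be a smooth submanifold with the induced metric, and let $g\in C^2(M,\mathbb R^n)$ and $h\in C^2(M,\mathbb R)$. We write $\partial$ for the Jacobian and $|\cdot|$ for the Euclidean norm. Set
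$$X_z=\sum_i z_i\nabla g_i,\qquad Y=\nabla h,\qquad H=\partial g\,\partial g^T,\qquad [V,W]=\partial W\,V-\partial V\,W.$$
The map $g$ is *regular* if $H$ is invertible everywhere, and *commuting* if all brackets $[X_z,X_{z'}]$ vanish.

With $u_t=-\nabla f_t(x_t)$, Eq. (1) reads $\dot w_t=X_{u_t}-\alpha_tY$. We take $u$ and $\alpha$ to be measurable and locally bounded, and differential equations hold almost everywhere. As in Li et al. (2022), "every loss" includes time-dependent losses. In particular, every such $u$ arises from linear losses.

Let $\psi_\mu$ be the time-one map of $X_\mu$, and let $U(w)$ be the set of $\mu$ for which $\psi_\mu(w)$ exists. A *Legendre function* is a closed convex function that is differentiable and strictly convex on the nonempty interior of its domain, and whose gradient diverges at the boundary.

**Assumption 3.1.** The map $g$ is regular and commuting. For each $w$ there is a Legendre function $Q^w$ with $\operatorname{int}\operatorname{dom}Q^w=U(w)$, $Q^w(0)=0$ and $\nabla Q^w(\mu)=g(\psi_\mu(w))$.

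Li et al. (2022, Lemma 4.8) construct $Q^w$ for every regular commuting $g$ that satisfies their domain condition (their Assumption 3.5). This condition asks that the flow of each $\nabla g_i$ ends only by escaping to infinity, and that two such flows can be composed in one order exactly when they can in the other. Lemma B.1 verifies Assumption 3.1 directly for separable $g$.

The conjugate $R^w=(Q^w)^*$ is a Legendre function, and $\nabla R^w$ is the inverse of $\nabla Q^w$ (Rockafellar, 1970, Theorem 26.5).

Let $\varphi_a$ be the time-$a$ map of $Y$. Define the lifetime $\ell(w)\in(0,\infty]$ by requiring that, for $a\le0$, the point $\varphi_a(w)$ exists exactly when $a>-\ell(w)$.

**Assumption 3.2.** We have $\ell(\psi_\mu(w))=\ell(w)$ for all $w\in M$ and $\mu\in U(w)$.

This holds whenever the descent flow of $h$ exists for all time, as for weight decay on a cone. It also follows from the domain condition for $(g,h)$ that Jacobs et al. impose. We only consider times with $a_t>-\ell(w_0)$, which is also the range on which their $R_a$ is defined.

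### 3.2. Main Result

A *word* is a finite, possibly empty, composition of maps $\psi_\mu$ with $\mu\in\mathbb R^n$ and $\varphi_a$ with $a\le0$. It is a $C^1$ map on an open subset of $M$. Eq. (1) realizes any word by spending one unit of time on each letter.

**Definition 3.3 (Invisible Direction).** A vector $v\in T_wM$ is invisible if $\partial(g\circ\Phi)(w)v=0$ for every word $\Phi$ defined at $w$. These vectors form a subspace $\mathcal N_w$.

**Definition 3.4 (Compatible Regularizer).** Define $K(w)\in\mathbb R^{n\times n}$ and $N_z(w)\in\ker\partial g(w)$ by
$$Kz=H^{-1}\partial g\,[X_z,Y],\qquad N_z=[X_z,Y]-X_{Kz}.$$
We call $h$ compatible with $g$ if $N_z(w)\in\mathcal N_w$ for all $w$ and $z$.

In particular, $h$ is compatible if each $[\nabla g_i,\nabla h]$ lies in the span of the $\nabla g_j$.

**Definition 3.5 (Closed Dynamics).** Consider two solutions of Eq. (1) with the same initialization and schedule. Suppose that their predictors agree at some time, and that both receive the same linear losses afterwards. The dynamics is closed if, for all such pairs, the predictors continue to agree while both solutions exist.

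Any well-posed equation for $x_t$ driven by $u_t$ gives closed dynamics, however it depends on the initialization and the schedule.

For an initialization $w_0$, put $\bar w_a=\varphi_a(w_0)$, $Q_a=Q^{\bar w_a}$, $R_a=R^{\bar w_a}$ and $\mathcal D_a=\operatorname{int}\operatorname{dom}R_a$. For $x\in\mathcal D_a$, define
$$p_a(x)=\psi_{\nabla R_a(x)}(\bar w_a),\qquad h_a(x)=h(p_a(x)),\qquad \rho_a(x)=h_a(x)+\partial_aR_a(x).$$
Note that $g(p_a(x))=x$. These objects depend only on $g$, $h$ and $w_0$.

**Theorem 3.6.** Under Assumptions 3.1 and 3.2, the following are equivalent.

1. The regularizer $h$ is compatible with $g$.
2. For every initialization, schedule and loss, $x_t\in\mathcal D_{a_t}$ and
$$d\nabla R_{a_t}(x_t)=-\big(\nabla f_t(x_t)+\alpha_t\nabla\rho_{a_t}(x_t)\big)dt. \tag{3}$$
3. The dynamics is closed.

In this case the residual $\rho_a$ satisfies
$$\nabla^2\rho_a(x)=K(p_a(x))\,\nabla^2R_a(x),\qquad \nabla\rho_a(g(\bar w_a))=0. \tag{4}$$

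*Proof.* See Appendix A.2. There are three steps. 1) Compatibility implies that the weights reached by any word cannot be distinguished from a point $\psi_\mu(\bar w_a)$. The Legendre property makes this statement global. 2) Approximating Eq. (1) by words gives Eq. (3). 3) For the converse, we reach one predictor in two ways, by fitting before or after regularizing, and differentiate the difference. $\square$

**Remark 3.7.** If $h$ commutes with $g$, then $K=0$ and $N_z=0$. Eq. (4) gives $\nabla\rho_a=0$, and we recover the theorem of Jacobs et al. Even in this case we no longer need $(g,h)$ to have rank $n+1$, which fails for $g(w)=w\odot w$ with weight decay.

The invisible directions cannot be omitted from the criterion. Give $\mathbb R^3$ the metric in which $\partial_1$, $\partial_2+w_1\partial_3$ and $\partial_3$ are orthonormal, and embed it isometrically by Nash's theorem. For $g=w_1$ and $h=w_2$, the bracket is $\partial_3$, which is nonzero and invisible.

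### 3.3. Geometric Interpretation

By the chain rule, Eq. (3) is equivalent to the Riemannian flow
$$dx_t=-\nabla^2R_{a_t}(x_t)^{-1}\big(\nabla f_t(x_t)+\alpha_t\nabla h_{a_t}(x_t)\big)dt. \tag{5}$$
The regularizer thus splits as $h_a=-\partial_aR_a+\rho_a$. The first part is stored in the geometry, while the second keeps acting as a penalty. If $\rho_a$ is a multiple of $R_a$, it only rescales the dual variable $\nabla R_a(x)$, and an integrating factor removes it.

**Optimality.** We now show that this is the only way for closed dynamics to retain a variational description of its limit.

**Definition 3.8.** The pair $(g,h)$ *induces a mirror flow with gain* if, for every initialization and schedule, there are Legendre functions $\tilde R_t$ and measurable, locally bounded gains $\gamma_t>0$ such that, for every loss,
$$\nabla\tilde R_t(x_t)=\nabla\tilde R_0(x_0)-\int_0^t\gamma_s\nabla f_s(x_s)\,ds. \tag{6}$$
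An initialization *has an implicit regularizer* if, for every schedule that vanishes after a finite time, there is a function $S:\mathbb R^n\to\mathbb R\cup\{\infty\}$ with the following property. Whenever the flow for a fixed loss $\frac12|Zx-y|^2$ converges in $M$ and $Zx_\infty=y$, the point $x_\infty$ is the unique minimizer of $S$ on $\{x:Zx=y\}$.

No convexity or continuity is required of $S$.

**Theorem 3.9.** In (a) and (b), let Assumptions 3.1 and 3.2 hold.

(a) The pair $(g,h)$ induces a mirror flow with gain $\gamma\equiv1$ if and only if $h$ is compatible and $K=0$.

(b) For $n\ge2$, the following are equivalent:

1. $h$ is compatible and $K=\kappa I$ for a function $\kappa:M\to\mathbb R$.
2. $(g,h)$ induces a mirror flow with gain.
3. The dynamics is closed and every initialization has an implicit regularizer.

One can then take $\gamma_t=\exp\int_{a_t}^0\kappa(\bar w_b)\,db$, $\tilde R_t=\gamma_tR_{a_t}$ and $S=R_{a_\infty}$.

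(c) For any regular $g$ and any $h$, if $w_0$ has an implicit regularizer, then $K(w_0)$ is a multiple of the identity.

*Proof.* See Appendix A.3. For (c), we rescale a single data point, which changes the speed of fitting but not the set of interpolants. Vardi and Shamir (2021) similarly compare data sets with the same interpolants to rule out implicit regularizers for ReLU neurons. $\square$

### 3.4. Characterization of the Admissible Regularizers

**Weight Decay.** For weight decay, the criterion reduces to Euler's identity for homogeneous functions.

**Theorem 3.10.** Let $h(w)=\frac12|w|^2$ and $n\ge2$.

(a) Let $M\subset\mathbb R^D$ be a connected open cone, and let Assumption 3.1 hold. Then $(g,h)$ induces a mirror flow with gain if and only if $\partial g(w)w=Lg(w)+c$ for constants $L\in\mathbb R$ and $c\in\mathbb R^n$. One can take $\gamma_t=e^{(L-2)a_t}$, and gain one is possible exactly when $L=2$.

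(b) Let $g:\mathbb R^D\to\mathbb R^n$ be any commuting polynomial map, and let $M$ be the set where $\partial g$ has rank $n$. If all initializations in some nonempty open subset of $M$ have an implicit regularizer, then the components of $g-g(0)$ are homogeneous of one common degree.

*Proof.* See Appendix A.4. $\square$

**Example 3.11.** Let coordinate $i$ be a product of $L_i$ factors. Weight decay is compatible, with $K=\operatorname{diag}(2-L_i)$. Hence Eq. (3) always holds, but an implicit regularizer exists only if the depths are equal. For the skip connection $g(u,v,w)=u+v\odot w$, no open set of initializations has an implicit regularizer.

**Separable Reparameterizations.** Let $g_i=\sum_jg_{ij}(w_{ij})$ and $h=\sum_{i,j}h_{ij}(w_{ij})$ on a product of intervals where $g_{ij}'\ne0$. For constant $\kappa$, the identity $[X_z,Y]=\kappa X_z$ reads $h_{ij}''g_{ij}'-g_{ij}''h_{ij}'=\kappa g_{ij}'$. Its solutions are
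$$h_{ij}'=g_{ij}'\Big(c_{ij}+\kappa\int\frac{ds}{g_{ij}'(s)}\Big).$$
The case $\kappa=0$ is the family found by Jacobs et al. (2025, Corollary 3.12).

## 4. Analysis: Effects of Weight Decay at Larger Depth

Let $h=\frac12|w|^2$. Let each $g_i\in C^2(\mathbb R^{d_i})$ depend on its own block of weights and be positively homogeneous of degree $L>2$. We take $M=\prod_i\{\nabla g_i\ne0\}$.

Fix $w_0\in M$, and abbreviate $U=U(w_0)$, $Q=Q^{w_0}$ and $R=R^{w_0}$. Then $\partial_iQ(\theta)=q_i(\theta_i)$ for increasing functions $q_i$. Put
$$\gamma_t=e^{(L-2)a_t},\qquad \varepsilon_t=e^{La_t},\qquad P_\varepsilon(x)=\varepsilon R(x/\varepsilon).$$
The proofs for this section are in Appendix B.

**Corollary 4.1.** For every schedule and loss,
$$\nabla P_{\varepsilon_t}(x_t)=\theta_t:=-\int_0^t\gamma_s\nabla f_s(x_s)\,ds,\qquad x_{t,i}=\varepsilon_t\,q_i(\theta_{t,i}). \tag{7}$$
If $f_t(x)=\tilde f_t(Zx)$, then at every time $x_t$ is the unique minimizer of $P_{\varepsilon_t}$ on $\{x:Zx=Zx_t\}$.

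**Type of Bias.** Call $w_0$ *two-sided* if each $q_i$ takes both signs. For products, this holds whenever each block has a unique factor of smallest modulus. For a two-sided initialization, $U=\prod_i(-c_i^-,c_i^+)$ is a bounded box. As $\varepsilon\to0$, the potential $P_\varepsilon$ converges to
$$P_0(x):=\sum_i\big(c_i^+\max(x_i,0)+c_i^-\max(-x_i,0)\big)$$
(Lemma B.2). The bias therefore tends to a weighted $L_1$ penalty, although the explicit penalty corresponds to $L_{2/L}$.

**Convergence.** The progress of training is measured by the total gain $\Gamma_t=\int_0^t\gamma_s\,ds$.

**Theorem 4.2.** Let $w_0$ be two-sided and let $\alpha_t$ be non-increasing.

(a) If $f\in C^1$ is convex with minimizer $x^*$, then solutions exist for all time, and for $t>0$,
$$f(x_t)-f(x^*)+\alpha_th(w_t)\le\frac{h(w_0)/L+P_0(x^*)}{\Gamma_t}.$$

(b) Let $f=\frac12|Zx-y|^2$ with $y\in\operatorname{range}Z$. If $\Gamma_\infty=\infty$, then $x_t$ is bounded and each limit point minimizes $P_{\varepsilon_\infty}$ on $\{x:Zx=y\}$.

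(c) For the same loss, if $\Gamma_\infty<\infty$, then $w_t\to0$ whenever $|Z^Ty|$ is sufficiently small.

For example, $\alpha_t=c/(1+t)$ fits all consistent data exactly when $c\le1/(L-2)$.

Jacobs et al. (2025, Appendix D) observed that a depth-three network stalls after strong weight decay is switched off at a time $T$, and attributed this to range shrinking. Theorem 4.2 suggests another explanation. Gradient flow from their initialization does converge to an interpolant, but with the exponentially small gain $e^{(L-2)a_T}$.

**A Barrier for Sparse Recovery.** We finally ask whether some schedule can exploit the nonconvexity of the penalty. Let $g_i$ be a product of $L\ge3$ factors. Let $Z\in\mathbb R^{m\times n}$ have independent standard Gaussian entries, and let $x^*\in\{0,\pm1\}^n$ be a fixed vector with $k$ nonzero entries. Suppose that
$$k\to\infty,\qquad \frac nk\to\infty,\qquad \frac{m}{2k\log(n/k)}\to\delta\in(0,\infty).$$
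Set $\vartheta=1/(L-1)$ and $\beta_L=\vartheta^\vartheta(1-\vartheta)^{1-\vartheta}$. Then $\beta_L<1$ and $\beta_3=\frac12$.

**Theorem 4.3.** Each of the following holds with probability tending to one.

(a) Let $\delta<1$ and $\zeta>0$. Then
$$|x_t-x^*|^2\ge(1-\delta-\zeta)\,|x^*|^2$$
simultaneously for all $w_0\in M$ with identical blocks, all schedules, all losses $\tilde f_t(Zx)$ and all times.

(b) Let $\delta>\beta_L$. Then every minimizer of $h$ subject to $Zg(w)=Zx^*$ satisfies $g(w)=x^*$.

(c) Let $\delta>1$. Initialize each block at $(0,1,\dots,1)$, and take $f=\frac12|Z(x-x^*)|^2$ and $\alpha_t=\frac1{(L-2)(1+t)}$. Then $x_t\to x^*$.

The threshold for gradient flow is thus exactly $\delta=1$, even if the schedule and the stopping time are tuned with knowledge of $x^*$. For $\beta_L<\delta<1$, the interpolant of minimal weight norm is the ground truth, and no such trajectory approaches it.

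## 5. Discussion

For a commuting reparameterization, we have determined all regularizers that preserve a mirror flow, and those among them that preserve an implicit regularizer. Weight decay on deep diagonal networks preserves both. This gives convergence and optimality guarantees, and it also prevents training from passing the $L_1$ recovery threshold.

Our results concern gradient flow, and they do not cover non-commuting $g$ such as general matrix factorization. The converses in Theorems 3.6 and 3.9(a,b) use time-dependent losses, whereas Theorems 3.9(c) and 3.10(b) use only fixed least squares losses. An implicit regularizer can also exist without closed dynamics, as for $x=u+v$ with different decay rates on $u$ and $v$. For such pairs we only give necessary conditions.

## A. Proofs of Section 3

### A.1. Flows and indistinguishable weights

Let $V$ and $W$ be $C^1$ fields, let $\phi$ be the flow of $V$, and let $p_s=\phi_s(p)$. The variational equation gives the transport formula
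$$\frac d{ds}\,\partial\phi_{r-s}(p_s)W(p_s)=\partial\phi_{r-s}(p_s)[V,W](p_s). \tag{8}$$
In particular, as $a\to0$,
$$\partial\varphi_a(w)X_z(w)-X_z(\varphi_aw)=a[X_z,Y](w)+o(a). \tag{9}$$
By definition, $\partial g\,\mathcal N_w=0$, and $\partial\Phi\,\mathcal N_w\subset\mathcal N_{\Phi(w)}$ for every word $\Phi$ defined at $w$. Assumptions 3.1 and 3.2 are in force in A.1 and A.2.

**Lemma A.1.**

(a) We have $\partial\psi_\mu X_z=X_z\circ\psi_\mu$. The derivative of $\mu\mapsto\psi_\mu(w)$ in direction $z$ is $X_z(\psi_\mu w)$.

(b) If $\nu\in U(w)$, then $U(\psi_\nu w)=U(w)-\nu$ and $\psi_\mu\psi_\nu w=\psi_{\mu+\nu}w$.

(c) The maps $R_a(x)$, $\nabla R_a(x)$ and $p_a(x)$ are jointly $C^1$ on the relatively open set $\{(x,a):x\in\mathcal D_a\}$, and $\nabla\partial_aR_a=\partial_a\nabla R_a$. At the point $p_a(x)$,
$$H=\nabla^2R_a(x)^{-1},\qquad \partial g\,Y=H\,\nabla h_a(x). \tag{10}$$

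*Proof.* (a) The first claim follows from Eq. (8) and commutation. By variation of constants, the derivative in $\mu$ is $\int_0^1\partial\psi_{(1-s)\mu}X_z(\psi_{s\mu}w)\,ds=X_z(\psi_\mu w)$.

(b) Let $\nu+\mu\in U(w)$. By (a) and the convexity of $U(w)$, the path $s\mapsto\psi_{\nu+s\mu}(w)$ is an integral curve of $X_\mu$ on $[0,1]$. This gives the group law and $U(w)-\nu\subset U(\psi_\nu w)$. In particular $w=\psi_{-\nu}\psi_\nu w$, and exchanging the two points gives the other inclusion.

(c) The map $(\mu,a)\mapsto\nabla Q_a(\mu)=g(\psi_\mu\bar w_a)$ is $C^1$ on an open set. By (a), its derivative in $\mu$ is the invertible matrix $H(\psi_\mu\bar w_a)$. The implicit function theorem gives the claims on $\nabla R_a$ and $p_a$, and the first identity in Eq. (10).

Next, $Q_a(\mu)=\int_0^1\langle\mu,\nabla Q_a(s\mu)\rangle ds$ is jointly $C^1$. So is $R_a(x)=\langle x,\mu\rangle-Q_a(\mu)$, where $\mu=\nabla R_a(x)$. The mixed derivatives agree by Schwarz's theorem, since $\partial_a\nabla R_a$ is continuous. Finally,
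$$\langle\nabla g_i,Y\rangle=\partial_{\mu_i}h(\psi_\mu\bar w_a)=\partial_{\mu_i}h_a(\nabla Q_a(\mu))=(H\nabla h_a)_i.\qquad\square$$

Write $w\sim w'$ if the same words $\Phi$ are defined at $w$ and $w'$, and $g(\Phi w)=g(\Phi w')$ for all of them. This is an equivalence relation, and words preserve it. Differentiating one-letter words shows that $g$, $H$ and $\partial g\,Y$ agree at equivalent points.

Call a $C^1$ path $(q_s)$ on a compact interval *silent* if its velocity is invisible and $\ell(q_s)$ is constant.

**Lemma A.2.** All points of a silent path are equivalent.

*Proof.* The map $g$ is constant on a silent path. If a word is defined on the whole path, its image is again silent, by Assumption 3.2 and $\ell\circ\varphi_a=\ell+a$. By induction on the length of the word, it suffices to show that a letter defined at one point $q_{s_0}$ is defined on the whole path. For $\varphi_a$ this holds because $\ell$ is constant.

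For $\psi_\mu$, let $r^*=\sup\{r\ge0:r\mu\in U(q_s)\text{ for all }s\}$. Flow domains are open and the path is compact, so $r^*>0$. Suppose that $r^*\le1$. For the same reason, $r^*\mu\notin U(q_{s_1})$ for some $s_1$, so $r^*\mu$ is a boundary point of this set. The Legendre property gives $|g(\psi_{r\mu}q_{s_1})|\to\infty$ as $r\uparrow r^*$. But for $r<r^*$ this quantity equals $|g(\psi_{r\mu}q_{s_0})|$, which is bounded for $r\in[0,1]$. Hence $r^*>1$. $\square$

**Lemma A.3.** Let $h$ be compatible, and let $p=\varphi_a(w)$ with $a\le0$. For each $z$ there is a $z'$ with $\partial\varphi_aX_z(w)\in X_{z'}(p)+\mathcal N_p$.

*Proof.* On $[a,0]$, solve the linear equation $\frac d{db}z_b=K(\varphi_bw)z_b$ with $z_0=z$. By Eq. (8),
$$\frac d{db}\,\partial\varphi_{a-b}X_{z_b}(\varphi_bw)=-\partial\varphi_{a-b}N_{z_b}(\varphi_bw).$$
The right side lies in $\mathcal N_p$, since $a-b\le0$. Integrating over $[a,0]$ gives the claim with $z'=z_a$. $\square$

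**Lemma A.4.** Let $h$ be compatible. Let $\Phi$ be a word defined at $w_0$ whose $\varphi$-letters have total time $a$. Then $\Phi(w_0)\sim\psi_\mu(\bar w_a)$ for some $\mu$.

*Proof.* Write $w\approx w'$ if $w\sim\psi_\mu(w')$ for some $\mu$. By Lemma A.1(b) this is an equivalence relation, and $\psi_\mu w\approx w$. By induction, it suffices to show that each $\varphi_b$ with $b\le0$ preserves $\approx$. Since $\varphi_b$ preserves $\sim$, we only need $\varphi_b\psi_\nu w\approx\varphi_bw$.

By Assumption 3.2, the path $p_s=\varphi_b\psi_{s\nu}w$ is defined on $[0,1]$ and has constant $\ell$. By Lemma A.3, its velocity is $\dot p_s=X_{v_s}(p_s)+n_s$ with $n_s$ invisible. The coefficient $v_s=H^{-1}\partial g\,\dot p_s$ is continuous.

Fix $s_0$ and put $m_s=\int_{s_0}^sv_r\,dr$. For $s$ near $s_0$, the path $q_s=\psi_{-m_s}(p_s)$ is defined, and Lemma A.1(a) gives
$$\dot q_s=-X_{v_s}(q_s)+\partial\psi_{-m_s}\dot p_s=\partial\psi_{-m_s}n_s.$$
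Thus $(q_s)$ is silent, and Lemma A.2 gives $q_s\sim q_{s_0}=p_{s_0}$. The $\approx$-class of $p_s$ is therefore locally constant, so $p_0\approx p_1$. $\square$

### A.2. Proof of Theorem 3.6

**1 implies 2.** Fix $a$, and let $C_a$ be the closure in $M$ of the points $\Phi(w_0)$ from Lemma A.4. We claim that each $w\in C_a$ has $x:=g(w)\in\mathcal D_a$, and that Eq. (10) holds at $w$.

Take $w^k\to w$ with $w^k\sim\psi_{\mu_k}(\bar w_a)$. For small $\nu$,
$$g(\psi_\nu w)=\lim_k g(\psi_{\nu+\mu_k}\bar w_a)\in\overline{\mathcal D_a}.$$
These points fill a neighborhood of $x$, because $H(w)$ is invertible. Since $\mathcal D_a$ is open and convex, $x\in\mathcal D_a$. Hence $\mu_k=\nabla R_a(g(w^k))\to\nabla R_a(x)$. By continuity, $H$ and $\partial g\,Y$ agree at $w$ and at $p_a(x)$, which proves the claim.

Next we show that $w_t\in C_{a_t}$. Split $[0,t]$ into $k$ equal intervals. On each interval $J$, replace the flow by $\varphi_{-\int_J\alpha}\circ\psi_{\int_Ju}$. Near the compact trajectory, both maps send $w$ to
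$$w+X_{\int_Ju}(w)-\Big(\int_J\alpha\Big)Y(w)+O(k^{-2}).$$
By Grönwall's inequality, the resulting words are defined for large $k$ and their endpoints converge to $w_t$.

Inserting Eq. (10) into $\dot x_t=Hu_t-\alpha_t\,\partial g\,Y$ gives Eq. (5). Multiplying by $\nabla^2R_{a_t}$ and adding $\dot a_t\,\partial_a\nabla R_{a_t}=-\alpha_t\nabla\partial_aR_{a_t}$ gives Eq. (3).

**2 implies 3.** By Eqs. (5) and (10), the predictor solves
$$\dot x=H(p_{a_t}(x))\,u_t-\alpha_t\,(\partial g\,Y)(p_{a_t}(x)).$$
Both coefficients are $C^1$ in $(x,a)$. Hence solutions are unique for given $u$ and $\alpha$.

**3 implies 1.** Fix $w$, $z$ and a word $\Phi$ defined at $w$. For small $a<0$, the word is also defined near $p=\varphi_a(w)$. For small $s$, put $m_s=\nabla R^p(g(\varphi_a\psi_{sz}w))$.

Started at $w$, the words $\psi_0\varphi_a\psi_{sz}$ and $\psi_{m_s}\varphi_a\psi_0$ use the same schedule and reach the same predictor. Closedness gives
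$$g(\Phi\varphi_a\psi_{sz}w)=g(\Phi\psi_{m_s}p).$$
Differentiate at $s=0$. With $v=\partial\varphi_aX_z(w)$, we have $\dot m_0=H^{-1}\partial g\,v$. Thus $v-X_{\dot m_0}(p)=\Pi_pv$, where $\Pi_p$ is the orthogonal projection of $T_pM$ onto $\ker\partial g(p)$. Since $\Pi_pX_z(p)=0$, we obtain
$$\partial(g\circ\Phi)(p)\,\Pi_p\big(v-X_z(p)\big)=0.$$
Divide by $a$ and let $a\to0$. By Eq. (9), $\partial(g\circ\Phi)(w)N_z(w)=0$.

**Proof of Eq. (4).** Fix $a$ and write $\bar w=\bar w_a$. Define
$$V(\mu)=\nabla\rho_a(\nabla Q_a(\mu)),\qquad B(\mu)=Y(\psi_\mu\bar w)-\partial\psi_\mu Y(\bar w).$$
Differentiating $\nabla R_a(\nabla Q_a(\mu))=\mu$ in $a$ gives $\partial_a\nabla R_a=-H^{-1}\partial g\,\partial\psi_\mu Y(\bar w)$. With Eq. (10), this yields $V=H^{-1}\partial g\,B$. In particular, $V(0)=0$.

For $p\in M$ and $\nu\in U(p)$, Eq. (8), Lemma A.1(a) and compatibility give
$$Y(\psi_\nu p)-\partial\psi_\nu Y(p)\in X_\xi(\psi_\nu p)+\mathcal N_{\psi_\nu p},\qquad \xi=\int_0^1K(\psi_{s\nu}p)\nu\,ds. \tag{11}$$
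Taking $p=\bar w$ shows that $B(\mu)-X_{V(\mu)}$ is invisible. For $p=\psi_\mu\bar w$, the left side of Eq. (11) equals $B(\mu+\nu)-\partial\psi_\nu B(\mu)$. Applying $H^{-1}\partial g$ yields
$$V(\mu+\nu)-V(\mu)=\int_0^1K(\psi_{\mu+s\nu}\bar w)\nu\,ds.$$
Hence $V$ is $C^1$ with $\partial V(\mu)=K(\psi_\mu\bar w)$. Since $\nabla\rho_a=V\circ\nabla R_a$, Eq. (4) follows. $\square$

### A.3. Proof of Theorem 3.9

**Part (c).** Write $w=w_0$, fix $z\ne0$, and let $y_0=\langle z,g(w)\rangle$. Along orbits of $X_z$, the function $\langle z,g\rangle$ has derivative $z^THz>0$. The implicit function theorem gives a $C^1$ function $r(p,y)$ near $(w,y_0)$ with $r(w,y_0)=0$ such that
$$F_y(p):=g(\psi_{r(p,y)z}\,p)\quad\text{satisfies}\quad\langle z,F_y(p)\rangle=y.$$
Each orbit meets this level set at most once, so $F_y$ is constant along orbits of $X_z$.

Fix $y\ne y_0$ near $y_0$. Train on $\frac c2(\langle z,x\rangle-y)^2$ with the schedule $\eta\mathbf 1_{[0,1]}$. For small $c,\eta>0$, the solution stays near $w$ until time one. Afterwards it moves monotonically along an orbit of $X_z$ and converges in $M$ to the level set. Therefore
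$$x_\infty=F_y(w_1)=F_y(w)-\eta\int_0^1(\partial F_y\,Y)(w_t)\,dt.$$
Neither the set of interpolants nor $S$ depends on $c$. Hence $x_\infty$, and with it the integral, does not depend on $c$.

Let $\hat w_t$ be the solution for $c=1$ and $\eta=0$. Letting $\eta\to0$ shows that $\frac1c\int_0^c(\partial F_y\,Y)(\hat w_t)\,dt$ is constant for small $c$. Since $y\ne y_0$, it follows that $\partial F_y\,Y$ is constant on a nontrivial arc $s\mapsto\psi_{sz}w$ that starts at $w$. By the invariance of $F_y$,
$$(\partial F_y\,Y)(\psi_{sz}w)=\partial F_y(w)\,\partial\psi_{-sz}Y(\psi_{sz}w).$$
Eq. (8) now gives $\partial F_y(w)[X_z,Y](w)=0$.

As $y\to y_0$, we have $\partial F_y(w)v\to\partial g\,v+(\partial_pr\,v)Hz$ for each $v\in T_wM$. Hence $\partial g\,[X_z,Y]\in\mathbb R\,Hz$, that is, $Kz\in\mathbb Rz$. Every nonzero vector is an eigenvector of $K(w)$, so $K(w)$ is a multiple of the identity.

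**Necessity in (a), and 2 implies 1 in (b).** The gradient of a Legendre function is injective. Thus Eq. (6) implies closed dynamics, and $h$ is compatible by Theorem 3.6.

Start at $w$ with the schedule $|a|\mathbf 1_{[1,2]}$ for small $a<0$, and let $c_a=\int_0^1\gamma\big/\int_2^3\gamma$. The controls $sz\mathbf 1_{[0,1]}$ and $c_asz\mathbf 1_{[2,3]}$ have the same integral against $\gamma$. Hence $g(\varphi_a\psi_{sz}w)=g(\psi_{c_asz}\varphi_aw)$. Differentiating at $s=0$ gives, at $p=\varphi_aw$,
$$H^{-1}\partial g\,\big(\partial\varphi_aX_z(w)-X_z(p)\big)=(c_a-1)z.$$
By Eq. (9), $K(w)=\lim_{a\to0}\frac{c_a-1}{a}I$. This is a multiple of the identity, and it vanishes if $\gamma\equiv1$.

**Sufficiency in (a), and 1 implies 2 in (b).** If $K=0$, then $\nabla\rho_a=0$, and Eq. (3) has gain one.

Now let $K=\kappa I$ and $n\ge2$. The map $V$ from Appendix A.2 has a scalar Jacobian. On any small box, $V_i$ therefore depends only on $\mu_i$, and $V_i'(\mu_i)=V_j'(\mu_j)$ for $i\ne j$. The Jacobian is thus constant on the convex set $U(\bar w_a)$, and $V(\mu)=\kappa(\bar w_a)\mu$.

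For $\mu_t=\nabla R_{a_t}(x_t)$, Eq. (3) becomes $\dot\mu_t=u_t-\alpha_t\kappa(\bar w_{a_t})\mu_t$ with $\mu_0=0$. The stated $\gamma_t$ is its integrating factor, so
$$\gamma_t\nabla R_{a_t}(x_t)=\int_0^t\gamma_su_s\,ds. \tag{12}$$

**Equivalence of 1 and 3 in (b).** Assume 1. The dynamics is closed by Theorem 3.6. For least squares, Eq. (12) gives $\nabla R_{a_t}(x_t)\in\operatorname{range}Z^T$.

Let $a=a_\infty$, which is attained in finite time. A limit $w_\infty\in M$ belongs to the closed set $C_a$. Hence $x_\infty\in\mathcal D_a$ and $\nabla R_a(x_\infty)\in\operatorname{range}Z^T$. By convexity, $x_\infty$ minimizes $R_a$ on $\{x:Zx=y\}$. Strict convexity near $x_\infty$ gives uniqueness.

Conversely, 3 implies 1 by Theorem 3.6 and part (c). $\square$

### A.4. Proof of Theorem 3.10

Let $E(w)=\partial g(w)w$. Since $Y(w)=w$, we have
$$[\nabla g_i,Y]=\nabla g_i-\nabla^2g_i\,w=2\nabla g_i-\nabla E_i. \tag{13}$$

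**Part (a).** Assumption 3.2 holds with $\ell=\infty$. If $E=Lg+c$, then $[X_z,Y]=(2-L)X_z$, and Theorem 3.9 gives the claims on the gain.

Conversely, suppose that $h$ is compatible and $K=\kappa I$. An invisible $v$ satisfies $e^a\partial g(e^aw)v=0$ for all $a\le0$. Differentiating at $a=0$ gives $\partial E(w)v=0$. By Eq. (13), $N_z$ is then orthogonal to $[X_z,Y]$. It is also an orthogonal projection of this vector, so $N_z=0$.

Therefore $\nabla E_i=(2-\kappa)\nabla g_i$. In local coordinates that extend $g_1,\dots,g_n$, each $E_i$ depends only on $g_i$, with derivative $2-\kappa$. Since $n\ge2$ and $M$ is connected, $L=2-\kappa$ is constant, and so is $E-Lg$.

**Part (b).** The entries of $K$ are rational functions. By Theorem 3.9(c), $K$ is scalar on an open set, hence on all of $M$. Write $K=(2-\Lambda)I$, and let $X_j=\nabla g_j$ act on functions as a derivation. Eq. (13) gives
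$$X_jE=\Lambda\,X_jg. \tag{14}$$
Apply $X_k$ and use commutation to get $(X_k\Lambda)X_jg=(X_j\Lambda)X_kg$. The vectors $X_jg=He_j$ are independent and $n\ge2$, so $X_k\Lambda=0$ for all $k$. Thus $\Lambda$ and $E-\Lambda g$ are constant along the flow of each $X_k$. These flows preserve $M$, since they map each $X_j$ to itself.

Fix $i$ and let $d\ge1$ be the degree of $g_i$. Choose $G=\pm g_i$ so that its leading homogeneous part takes a positive value. Put $r=|w|$, $\omega=G/r^d$ and $e=\langle\nabla G,w\rangle$. There is a constant $C$ with $|e-dG|\le Cr^{d-1}$ for $r\ge1$. Along $\dot w=\nabla G$ we have $\dot r=e/r$. Since $|\nabla G|^2\ge e^2/r^2$,
$$\dot\omega\ge\frac{e(e-dG)}{r^{d+2}}\ge-\frac{C\dot r}{r^2}\qquad\text{while } e>0 \text{ and } r\ge1.$$

Choose $\eta>0$ and then $r_0>\max(1,2C/\eta)$ such that the open set $\{r>r_0,\ \omega>2\eta\}$ is nonempty. Start the flow in its intersection with the dense open set $M$. As long as $\omega\ge\eta$ and $r\ge r_0$, we have $e\ge\eta r^d/2$. Hence $r$ increases and $\omega\ge2\eta-C/r_0>\eta$. These bounds therefore persist on the maximal interval of existence, and
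$$r\to\infty,\qquad G\to\infty,\qquad e/G\to d.$$
Since $\Lambda$ and $e-\Lambda G$ are constant along the trajectory, $\Lambda=d$ at its starting point. By rationality, $\Lambda\equiv d$. In particular, all $g_i$ have the same degree.

Finally, let $g_i^{(k)}$ be the lowest nonconstant homogeneous part of $g_i$, of degree $k$. Eq. (14) gives $\langle\nabla g_i,\nabla E_i\rangle=d|\nabla g_i|^2$. Its terms of lowest degree read $k|\nabla g_i^{(k)}|^2=d|\nabla g_i^{(k)}|^2$, so $k=d$. $\square$

## B. Proofs of Section 4

**Lemma B.1.** If the functions $g_i\in C^2(\mathbb R^{d_i})$ depend on disjoint blocks, then Assumption 3.1 holds on $M=\prod_i\{\nabla g_i\ne0\}$.

*Proof.* Regularity and commutation are immediate. An orbit of $\nabla g_i$ cannot reach a critical point in finite time. If it ends at a finite time, it thus escapes to infinity and has infinite length. By the Cauchy–Schwarz inequality, $\int|\nabla g_i|^2=\infty$ along it.

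Hence the value $q_i$ of $g_i$ along the orbit is strictly increasing and diverges at each finite endpoint of its interval of existence. The set $U(w)$ is the product of these intervals. The closure of $\sum_i\int_0^{\mu_i}q_i$ is the required Legendre function. $\square$

**Proof of Corollary 4.1.** Homogeneity gives $[X_z,Y]=(2-L)X_z$. By Theorem 3.6, $\nabla\rho_a=(2-L)\nabla R_a$, so Eq. (12) holds with $\gamma_t=e^{(L-2)a_t}$.

Put $\gamma=e^{(L-2)a}$. Homogeneity also gives $\psi_\mu(e^aw_0)=e^a\psi_{\gamma\mu}(w_0)$, and so $Q_a(\mu)=e^{2a}Q(\gamma\mu)$. Taking conjugates yields $\gamma R_a=P_{e^{La}}$, which proves Eq. (7). If $f_t=\tilde f_t(Z\,\cdot)$, then $\theta_t\in\operatorname{range}Z^T$. This is the optimality condition for $x_t$, and strict convexity gives uniqueness. $\square$

A solution in $\mathbb R^D$ that starts in $M$ stays in $M$. Indeed, $v_t=e^{-a_t}w_t$ solves $\dot v_t=\gamma_tX_{u_t}(v_t)$, so by uniqueness no block can reach a critical point of $g_i$.

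**Lemma B.2.** Let $w_0$ be two-sided. Then $U$ is a bounded box and $\operatorname{dom}R=\mathbb R^n$. The functions $P_\varepsilon$ with $\varepsilon\in[0,1]$ are uniformly coercive, and depend continuously on $\varepsilon$, locally uniformly in $x$. For products, $w_0$ is two-sided if each block has a unique factor of smallest modulus.

*Proof.* Along an orbit of $\nabla g_i$, let $r$ be the norm of the block. Euler's identity gives $(r^2)'=2Lq_i$ and $q_i'=|\nabla g_i|^2\ge L^2q_i^2/r^2$. Hence $q_i/r^L$ is non-decreasing. Once $q_i>0$, we get $(r^2)'\ge cr^L$ for some $c>0$, which blows up in finite time because $L>2$. The same argument applies backwards in time. Thus $U$ is bounded, and each $q_i$ maps onto $\mathbb R$ by Lemma B.1.

We have $P_\varepsilon(x)=\sup_{\theta\in U}\{\langle\theta,x\rangle-\varepsilon Q(\theta)\}$, also for $\varepsilon=0$, and $Q\ge-R(0)$. This gives pointwise continuity at $\varepsilon=0$, and continuity at $\varepsilon>0$ is clear. Convexity makes the convergence locally uniform. Restricting the supremum to $U/2$ gives $P_\varepsilon\ge P_0/2-\sup_{U/2}|Q|$, which is uniform coercivity.

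For a product, the differences between squared factors are conserved along the orbit. All factors except the smallest therefore stay bounded away from zero. So $q_i'$ has a positive lower bound. Since $q_i$ also diverges at finite endpoints, it takes both signs. $\square$

**Proof of Theorem 4.2.** (a) Let $\mathcal E_t=f(x_t)-f(x^*)+\alpha_th(w_t)\ge0$. Since $\alpha$ is non-increasing and $h\ge0$, we have $\mathcal E_t+\int_s^t|\dot w|^2\le\mathcal E_s$ for $s\le t$. Hence $\mathcal E$ is non-increasing and solutions do not blow up.

Define
$$W_t=\gamma_th(w_t)/L+P_0(x^*)-\langle\theta_t,x^*\rangle.$$
This is nonnegative because $\theta_t\in U$. Euler's identity gives $\frac d{dt}h(w_t)=-L\langle\nabla f(x_t),x_t\rangle-2\alpha_th(w_t)$. Together with $\dot\gamma_t=-(L-2)\alpha_t\gamma_t$ and convexity, this gives
$$\dot W_t=-\gamma_t\langle\nabla f(x_t),x_t-x^*\rangle-\gamma_t\alpha_th(w_t)\le-\gamma_t\mathcal E_t.$$
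Therefore $\Gamma_t\mathcal E_t\le\int_0^t\gamma_s\mathcal E_s\,ds\le W_0$.

(b) By (a), $Zx_t\to y$. Let $Zx=y$, and let $Z^+$ be the pseudoinverse. Corollary 4.1 and Lemma B.2 give
$$P_{\varepsilon_t}(x_t)\le P_{\varepsilon_t}\big(x+Z^+(Zx_t-y)\big)\longrightarrow P_{\varepsilon_\infty}(x).$$
Uniform coercivity bounds $x_t$. Each limit point $\bar x$ then satisfies $Z\bar x=y$ and $P_{\varepsilon_\infty}(\bar x)\le P_{\varepsilon_\infty}(x)$.

(c) Let $v_t=e^{-a_t}w_t$ and $C=\max_{|w|=1}|g(w)|$. Then
$$\tfrac12\tfrac d{dt}|v_t|^2=Le^{-2a_t}\langle y-Zx_t,Zx_t\rangle\le LC\,|Z^Ty|\,\gamma_t|v_t|^L.$$
Hence $|v_t|^{2-L}\ge|w_0|^{2-L}-L(L-2)C|Z^Ty|\Gamma_\infty$. For small $|Z^Ty|$ the right side is positive, so $v_t$ is bounded. Since $\Gamma_\infty<\infty$ forces $a_t\to-\infty$, we get $w_t\to0$. $\square$

**Proof of Theorem 4.3.** Let $z_i$ be the columns of $Z$, and let $J$ be the support of $x^*$.

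(a) In Eq. (7), all $q_i$ coincide and $\theta_t\in\operatorname{range}Z^T$. Thus for each reachable $x$ there is a unit vector $\lambda\in\mathbb R^m$ with
$$\langle z_i,\lambda\rangle\le\langle z_j,\lambda\rangle\ \Longrightarrow\ x_i\le x_j. \tag{15}$$
If $\theta_t=0$, any $\lambda$ works. Fix $\eta\in(0,1)$ and put $\tau^2=2(1-\eta)\log(n/k)$. We use two events that are uniform in $\lambda$.

First, $\|Z_J\|\le\sqrt m+2\sqrt k$ with probability at least $1-e^{-k/2}$. Since $k=o(m)$, for each unit $\lambda$ the number of $i\in J$ with $|\langle z_i,\lambda\rangle|>\tau$ is then at most
$$\|Z_J\|^2/\tau^2\le\Big(\frac{\delta}{1-\eta}+o(1)\Big)k.$$

Second, we use the relative deviation bound of Vapnik and Chervonenkis (Anthony and Shawe-Taylor, 1993). For a class of sets of VC dimension at most $d$, and the empirical measure $\mathsf P_N$ of $N\ge d$ independent samples from $\mathsf P$,
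$$\Pr\Big(\exists A:\ \mathsf P(A)-\mathsf P_N(A)>s\sqrt{\mathsf P(A)}\Big)\le4(2eN/d)^de^{-Ns^2/4}.$$
Apply it to the $N=n-k$ columns outside $J$ and the half-spaces $\{\langle\cdot,\lambda\rangle>\tau\}$ with $|\lambda|=1$. Here $d=m+1$, and each half-space has the same probability $\pi=(n/k)^{-(1-\eta)+o(1)}$. Take $s=\sqrt\pi/2$. The quantity $N\pi=k(n/k)^{\eta+o(1)}$ dominates $d\log(2eN/d)=O(k\log^2(n/k))$. With probability tending to one, each half-space therefore contains at least $N\pi/2\ge k/\eta$ of these columns.

On both events, define
$$A_\pm=\{i:x_i^*=\pm1,\ |\langle z_i,\lambda\rangle|\le\tau\},\qquad B_\pm=\{j\notin J:\pm\langle z_j,\lambda\rangle>\tau\}.$$
Let $\xi=\max(\{0\}\cup\{x_i:i\in A_+\})$. By Eq. (15), $x_j^2\ge\xi^2$ on $B_+$. Since $|B_+|\ge|A_+|/\eta$, the squared error on $A_+\cup B_+$ is at least
$$|A_+|\big((1-\xi)_+^2+\xi^2/\eta\big)\ge\frac{|A_+|}{1+\eta}.$$
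The same argument with reversed signs applies to $A_-\cup B_-$. The four sets are disjoint, so
$$|x-x^*|^2\ge\frac k{1+\eta}\Big(1-\frac\delta{1-\eta}-o(1)\Big).$$
Choosing $\eta$ small proves (a).

(b) We use the standard Gaussian width method (Gordon, 1988; Rudelson and Vershynin, 2006). Let $p=2/L$. By the inequality of arithmetic and geometric means, $\min\{h(w):g(w)=x\}=\frac L2\|x\|_p^p$. It thus suffices to exclude nonzero $v\in\ker Z$ with $\|x^*+v\|_p\le\|x^*\|_p$.

By subadditivity of $|\cdot|^p$, such a $v$ satisfies $\|v_{J^c}\|_p\le\|v_J\|_p\le k^{1/p-1/2}|v_J|$. We have $1=\vartheta/p+(1-\vartheta)/2$, so Hölder's inequality gives
$$\|v_{J^c}\|_1\le\|v_{J^c}\|_p^{\vartheta}\,|v_{J^c}|^{1-\vartheta}\le\sqrt k\,|v_J|^\vartheta|v_{J^c}|^{1-\vartheta}\le\sqrt{\beta_Lk}\,|v|.$$

Let $T$ be the set of unit vectors with $\|v_{J^c}\|_1\le\sqrt{\beta_Lk}$. Let $G$ be a standard Gaussian vector, and now put $\tau^2=2\log(n/k)$. For $v\in T$,
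$$\langle G,v\rangle\le|G_J|+\tau\sqrt{\beta_Lk}+\Big(\sum_j(|G_j|-\tau)_+^2\Big)^{1/2}.$$
Since $\mathbb E(|G_j|-\tau)_+^2\le e^{-\tau^2/2}=k/n$, the width $\omega=\mathbb E\sup_{v\in T}\langle G,v\rangle$ is at most $\sqrt{2\beta_Lk\log(n/k)}+2\sqrt k$.

Gordon's theorem states that $\min_{v\in T}|Zv|\ge\sqrt{m-1}-\omega-s$ with probability at least $1-e^{-s^2/2}$. For $s=\sqrt k$ and $\delta>\beta_L$, this lower bound is eventually positive.

(c) Repeat the argument of (b) with $p=1$, using $\|v_{J^c}\|_1\le\|v_J\|_1\le\sqrt k\,|v|$. For $\delta>1$, it shows that $x^*$ is the unique interpolant of minimal $L_1$ norm.

The initialization is two-sided. Reflecting the first factor fixes it and reverses the sign of $g_i$. Hence all $c_i^\pm$ are equal, and $P_0$ is a positive multiple of $\|\cdot\|_1$. The schedule has $\gamma_t=1/(1+t)$, so $\Gamma_\infty=\infty$ and $\varepsilon_\infty=0$. Theorem 4.2(b) gives $x_t\to x^*$. $\square$
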